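Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# LOWER BOUNDS FOR THE UNPROJECTED SUBGRADIENT METHOD WHEN THE ACCURACY IS NOT FIXED IN ADVANCE

**Abstract.** We consider the subgradient method, without projection or restarts, in an infinite-dimensional Hilbert space. One deterministic rule for the step lengths must serve every accuracy. For convex inequalities whose solution set contains a ball of radius $\rho$ centered within unit distance of the starting point, the best bound on the number of steps that holds for all small $\rho$ has order $\rho^{-2}\ln(1/\rho)$. For convex Lipschitz functions having a minimizer, a bounded prescribed sequence of steps can give the best iterate a nonincreasing rate $\varepsilon_n$ if and only if $\sum(n\varepsilon_n)^{-2}<\infty$. Adaptive steps do better, but no rule has worst-case error $O(n^{-1/2})$.

---

Polyak ⁽¹⁾ proved convergence of the method of supporting vectors for all step lengths that tend to zero and have a divergent sum. He observed that it solves systems of inequalities with an interior solution in finitely many steps, and he left the rate of convergence open. When the number $n$ of steps is fixed in advance, the answer is known. A constant step gives an error of order $n^{-1/2}$, and in high dimension no first-order method does better ⁽²⁻⁴⁾. When it is not fixed, the usual estimate of the best iterate contains an additional logarithm ⁽⁴⁾. This logarithm disappears if the method is altered, for example by projection onto a bounded set or by dual averaging ⁽⁵⁾.

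This note determines how much of the loss can be removed by the choice of step lengths alone. The closest earlier lower bounds concern the *last* iterate with prescribed steps. A logarithmic loss for the standard steps was proved in ⁽⁶⁾. The impossibility of one optimal sequence for all $n$ was conjectured in ⁽⁷⁾, and was established for the exact constant in ⁽⁸⁾ and for the order in ⁽⁹⁾. The harm done by variable steps on an unbounded domain was shown in ⁽¹⁰⁾ for online problems, where the function changes at every step. Here the function is fixed and the bounds apply to the *best* iterate. Two of the three theorems also allow arbitrary deterministic dependence of the steps on the computations.

Let $E$ be an infinite-dimensional real Hilbert space, and fix $x^0\in E$. At $x^n$ we are given the value and an arbitrary subgradient of a continuous convex function. If the subgradient is zero, the process stops. Otherwise let $v_n$ be its unit direction, and put

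$$x^{n+1}=x^n-\lambda_nv_n,\qquad \lambda_n>0. \tag{1}$$

A *rule* is any deterministic way of choosing $\lambda_n$ from all points, values and subgradients obtained so far, including those at $x^n$. All upper bounds below rest, as in ⁽¹⁾, on the identity

$$\|x^{n+1}-z\|^2=\|x^n-z\|^2-2\lambda_n(v_n,x^n-z)+\lambda_n^2. \tag{2}$$

The lower bounds show that its last term represents a real loss. Steps long enough for a coarse accuracy can carry the point away from the solution, and at a finer accuracy the return is slow.

We construct functions during the run, following the resisting-oracle technique of ⁽²⁾. A *polyhedral* function is the maximum of a finite list of affine functions. Its reported subgradient is the gradient of the first member that attains the maximum. If we append a member that does not exceed the function at $x^0,\dots,x^{n-1}$, the answers at those points do not change. Hence $x^0,\dots,x^n$ do not change either. The following lemma expresses the slowness of the return.

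**Lemma.** *Fix a rule. Let $g$ be polyhedral, $z\in E$, $c\ge g(z)$, $w>0$, $0<\kappa\le1/2$, and put $C(x)=c+w\kappa\|x-z\|$. Suppose that $s$ is the first index with $g(x^s)<C(x^s)$, and that $r=\|x^s-z\|>0$. Then one can append finitely many functions $c+w(v,x-z)$ with $\|v\|=1$, without changing the answers before index $s$, so that the resulting function $\tilde g$ satisfies*

$$\tilde g(x^m)\ge c+w\kappa r/\sqrt2\qquad\text{for } s\le m\le s+1/(2\kappa^2).$$

**Proof.** Call an index $m$ in this range *open* if the current function is less than $C$ at $x^m$. At an open index put $d=\|x^m-z\|$ and append the function with

$$v=\kappa(x^m-z)/d+be,\qquad b=\sqrt{1-\kappa^2}.$$

Here $e$ is a unit vector orthogonal to $z$, to $x^0,\dots,x^m$ and to all gradients in the list. The new member equals $C$ at $x^m$ and is at most $C$ at the earlier iterates. Thus the earlier answers are preserved, and $\tilde g\ge C$ at all the iterates considered.

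With $\theta=1-\kappa\lambda_m/d$ we have

$$x^{m+1}-z=\theta(x^m-z)-\lambda_mbe,\qquad \|x^{m+1}-z\|^2=d^2-2\kappa\lambda_md+\lambda_m^2\ge(1-\kappa^2)d^2 .$$

Suppose $\theta\ge0$. By interpolation between $z$ and $x^m$, every old member is at most $c+\theta w\kappa d$ at $x^{m+1}$. So is the new one, whose value is $c+w(\kappa d-\lambda_m)$. Since $\|x^{m+1}-z\|>\theta d$, the current function is again less than $C$ at $x^{m+1}$.

Suppose $\theta<0$. Then $(e,x^{m+1}-z)<-bd/\kappa\le-d$. Every gradient in the list has a nonnegative product with $e$. Hence the distance to $z$ exceeds $d$ up to and including the next open index.

By induction, $\|x^m-z\|^2\ge(1-\kappa^2)^{m-s}r^2\ge r^2/2$ throughout the range. ∎

## 1. Solution of inequalities

Consider $g(x)\le0$, where $g$ is convex and continuous. Suppose that the solution set contains a ball of radius $\rho\le1$ with center $z$, where $\|z-x^0\|\le1$. For a given rule, let $N(\rho)$ be the supremum of the first index with $g(x^n)\le0$, over all such problems and all choices of subgradients. Until that index,

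$$(v_n,x^n-z)\ge\rho. \tag{3}$$

If $\rho$ is known, the choice $\lambda_n\equiv\rho$ therefore gives $N(\rho)\le\rho^{-2}$.

**Theorem 1.** a) *For every rule,*

$$\limsup_{\rho\to0}\frac{\rho^2N(\rho)}{\ln(1/\rho)}\ge\frac1{400}.$$

*This holds already for polyhedral $g$, that is, for finite systems of linear inequalities with unnormalized rows, the inequality with the largest residual being selected.*

b) *Put $r_n^2=1+\sum_{k=1}^n1/k$. The rule*

$$\lambda_n=\begin{cases}r_n/\sqrt{n+1},&\text{if }\|x^n-x^0\|\le r_n,\\[2pt] 1/\sqrt{n+1},&\text{otherwise}\end{cases}$$

*has $N(\rho)=O(\rho^{-2}\ln(2/\rho))$.*

**Proof.** a) Let $N$ refer to polyhedral functions only. Put $\delta_j=4^{-j}$ and $\rho_j=\delta_j/4$. Since $256\ln4<400$, it suffices to refute the assumption that, for some $j_0\ge1$,

$$\rho_j^2N(\rho_j)\le j/256\qquad\text{for all }j\ge j_0. \tag{4}$$

Place the origin so that $\|x^0\|=1/2$. Choose orthonormal vectors $u_j$, $j\ge j_0$, orthogonal to $x^0$ and leaving an infinite-dimensional orthogonal complement.

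Start with the empty system. Call an iterate a *rest point* if it satisfies all the inequalities listed so far. The construction has phases $j=j_0,j_0+1,\dots$. Phase $j$ begins at a rest point with $(u_j,x)=0$. It ends at the first rest point with $(u_j,x)>\|x\|/2$, where the next phase begins.

At every other rest point $x$ of phase $j$, append the function $y\mapsto w(v,y)$, where

$$v=-\delta_ju_j+\beta x+be,\qquad \beta=\frac{\delta_j(u_j,x)+\eta}{\|x\|^2},\qquad \eta=\min\{\delta_j\|x\|/10,\ 2^{-k-2}\}.$$

Here $k\ge1$ is the number of this inequality in the whole list. The unit vector $e$ is orthogonal to $x^0$, to all $u_i$ and to the earlier vectors $e$, and $b>0$ makes $\|v\|=1$. We have $(v,x)=\eta>0$, so $x$ violates the new inequality. The function $g$ is positive at all earlier iterates, so a sufficiently small $w>0$ preserves the earlier answers.

As long as $(u_j,x)\ge0$, we have $0<\beta\|x\|\le0.6\,\delta_j$. It follows that $b>0.9$ and

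$$-\delta_j\le(v,u_j)\le-0.7\,\delta_j,\qquad (v,u_i)\le0.6\,\delta_j\quad(i<j),\qquad (v,u_i)=0\quad(i>j). \tag{5}$$

In particular, $(u_j,x)$ does stay nonnegative during the phase. Put

$$z_j=\frac12\sum_{i=j_0}^j\frac{\delta_j}{\delta_i}\,u_i .$$

Then $\|z_j\|\le\|z_j-x^0\|<1$. By (5), every $v$ from the phases up to $j$ satisfies

$$(v,z_j)\le\tfrac12\delta_j\,(-0.7+0.6/3)=-\rho_j .$$

Thus during phase $j$ the solution set contains the ball of radius $\rho_j$ about $z_j$. Consequently a next rest point is always reached, and the phase appends at most $N(\rho_j)$ inequalities.

Every rest point $x$ reached after appending an inequality of phase $j$ satisfies

$$\|x-z_j\|^2\le j. \tag{6}$$

Indeed, suppose $r=\|x-z_j\|>\sqrt j$. Apply the lemma with $z=z_j$, $\kappa=2\rho_j/r$ and $c=-w\rho_j$. Its hypotheses hold for small $w$, because $g(z_j)<0$, $g>0$ at the earlier iterates, and $g(x)\le0<C(x)$. The enlarged system still admits the same ball, and $\tilde g(x^m)>0$ for all $m\le r^2/(8\rho_j^2)$. This contradicts (4).

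After $v$ is appended at $x$, consider the points

$$x-\mu v=(1-\mu\beta)x+\mu\delta_ju_j-\mu be .$$

For $0\le\mu\le1/\beta$ they satisfy all the older inequalities, by (5). They satisfy the new one exactly when $\mu\ge\eta$, and $\eta<1/\beta$. Hence the method keeps stepping along $-v$ until the total length $\mu$ is at least $\eta$. Call these steps one *move*.

We claim that each move ends at a rest point, and that there

$$\|x\|^2\ge A:=\frac18+\frac12\sum\mu^2, \tag{7}$$

the sum being over all moves made so far. Suppose this is true up to $x$, and that the next move has $\mu>1/\beta$. Then the $e$-coordinate falls below $-\|x\|/\delta_j$. It cannot increase before the next rest point. There the squared distance to $z_j$ exceeds $16^j/8>j$, contrary to (6). So $\mu\le1/\beta$, and the move ends at a rest point. It changes $\|x\|^2$ by $\mu^2-2\eta\mu\ge\mu^2/2-2\eta^2$. Since $\sum2\eta^2<1/8$, this proves (7).

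Let $x$ and $A_j$ be the point and the value of $A$ at the end of phase $j$. By (5), the moves of this phase have total length greater than $\|x\|/(2\delta_j)$. The Cauchy inequality, (7) and (4) give

$$A_j-A_{j-1}\ge\frac{\|x\|^2}{8\delta_j^2N(\rho_j)}\ge\frac{2A_j}{j}.$$

Therefore $\ln(A_j/A_{j-1})\ge2/j$, and $A_j$ grows at least like a positive multiple of $j^2$. But (6) and (7) give $A_j\le(\sqrt j+1)^2$, a contradiction.

b) Put $D_n=\|x^n-z\|$. The sequence $r_n/\sqrt{n+1}$ is nonincreasing and at most 1. Until termination,

$$D_n\le r_n+2 .$$

Indeed, after a step of the first kind this follows from the triangle inequality. A step of the second kind increases $D_n^2$ by at most $1/(n+1)=r_{n+1}^2-r_n^2$.

Let $m$ be the least integer with $\rho^2m\ge162\,r_m^2$. Then $m=O(\rho^{-2}\ln(2/\rho))$. Suppose that $x^0,\dots,x^{3m-1}$ are all infeasible. For $m\le n<3m$ we have $\lambda_n\le\rho$, so (2) and (3) give $D_{n+1}^2\le D_n^2-\rho\lambda_n$. Hence

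$$D_{2m}^2\le(r_m+2)^2-\rho\sqrt{m/2}\le(r_m+2)^2-9r_m\le(r_m-1)^2 .$$

All steps with $2m\le n<3m$ are therefore of the first kind. Together they reduce $D_n^2$ by at least $\rho r_m\sqrt{m/3}>r_m^2$, which is impossible. ∎

Part b) uses only (3). It therefore also holds for quasiconvex inequalities with arbitrary supporting vectors, as in ⁽¹⁾.

## 2. Minimization with prescribed step lengths

Let $f$ be convex and Lipschitz, with a minimizer $x^*$, and put

$$\Delta_n=\min_{k\le n}f(x^k)-f(x^*).$$

If the Lipschitz constant is 1, then

$$(v_n,x^n-y)\ge f(x^n)-f(y)\qquad\text{whenever }f(y)\le f(x^n). \tag{8}$$

In this section, as in ⁽¹⁾, the sequence $\lambda_n$ is chosen beforehand. Part a) of the next theorem is a consequence of the classical estimate. Part b) shows that its condition is necessary, even when the constant in the rate may depend on $f$.

**Theorem 2.** *Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$.*

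a) *If $\sum(n\varepsilon_n)^{-2}<\infty$, there is a sequence with $\lambda_n\to0$ and $\sum\lambda_n=\infty$ such that $\Delta_n=O(\varepsilon_n)$ for every convex Lipschitz $f$ having a minimizer.*

b) *If $\sum(n\varepsilon_n)^{-2}=\infty$, then for every bounded sequence $\lambda_n$ there is a convex 1-Lipschitz $f$, with a minimizer at distance 1 from $x^0$, such that $\limsup\Delta_n/\varepsilon_n=\infty$ for some choice of unit subgradients.*

**Proof.** a) Take $\lambda_{k-1}=1/(k\varepsilon_{2k})$. Then $\sum\lambda_k^2<\infty$, $\sum\lambda_k=\infty$, and $\sum_{k<n}\lambda_k\ge1/(2\varepsilon_n)$. Scale $f$ to be 1-Lipschitz. Summing (2) and using (8), we obtain

$$\Delta_n\le\Big(\|x^0-x^*\|^2+\sum\lambda_k^2\Big)\varepsilon_n .$$

b) Let $\lambda_k\le\Lambda$. Place the origin so that $\|x^0\|=1$, and let $x^0,e_0,e_1,\dots$ be orthonormal. Write $r_k=\|x^k\|$. For numbers $0<a_k\le r_k/2$, to be chosen, put

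$$v_k=a_kx^k/r_k^2+b_ke_k,\qquad b_k=\sqrt{1-a_k^2/r_k^2},\qquad \theta_k=1-\lambda_ka_k/r_k^2 .$$

Then $x^{k+1}=\theta_kx^k-\lambda_kb_ke_k$. We shall arrange that $\theta_k>0$ and $a_{k+1}\le\theta_ka_k$. We first show that any such sequence is a run on a convex function.

Define

$$c_0=0,\qquad c_{k+1}=c_k+\theta_ka_k-a_{k+1},\qquad f_k=c_k+a_k,\qquad \theta_{k,m}=\theta_k\cdots\theta_{m-1}.$$

The $c_k$ are nondecreasing and the $f_k$ are decreasing, so $c^*=\lim c_k\le\inf f_k$. Moreover,

$$c_k+t\theta_ka_k\le c_{k+1}+ta_{k+1}\qquad\text{for }t\le1, \tag{9}$$

and the reverse inequality holds for $t\ge1$.

Let $\ell_k(x)=c_k+(v_k,x)$, so that $\ell_k(x^k)=f_k$. For $m>k$, the inequality $a_k-\lambda_k\le\theta_ka_k$ and repeated use of (9) give

$$\ell_k(x^m)=c_k+\theta_{k+1,m}(a_k-\lambda_k)\le c_k+\theta_{k,m}a_k\le f_m .$$

For $m<k$, the inequality $r_k\ge\theta_{m,k}r_m$ and repeated use of the reverse of (9) give

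$$\ell_k(x^m)=c_k+a_k\theta_{m,k}r_m^2/r_k^2\le c_k+a_k/\theta_{m,k}\le f_m .$$

Thus $f=\max\{c^*,\sup_k\ell_k\}$ is convex and 1-Lipschitz, with minimum $c^*$ at the origin. It satisfies $f(x^k)=f_k$ and $v_k\in\partial f(x^k)$, and so $\Delta_n=f_n-c^*$.

We now choose the $a_k$ in stages $i=1,2,\dots$, the first starting at index 0. Let stage $i$ start at index $s$, and put

$$B_k=r_s^2+\sum_{l=s}^{k-1}\lambda_l^2,\qquad W_n=1+\sum_{k=s}^{n-1}\frac{\lambda_k}{B_k}.$$

The sequence $\lambda_k/B_k$ is square summable, since

$$\lambda_k^2/B_k^2\le(1+\Lambda^2/r_s^2)\,(1/B_k-1/B_{k+1}).$$

Hardy's inequality ⁽¹¹⁾ states that $\sum_n\big(n^{-1}\sum_{k=1}^nt_k\big)^2\le4\sum_kt_k^2$. It gives $\sum(W_n/n)^2<\infty$. By the hypothesis on $\varepsilon_n$, it follows that $\liminf\varepsilon_nW_n=0$. We can therefore choose $n>s$ so that $a_s=i\varepsilon_n$ satisfies

$$24a_sW_n\le1,\qquad a_s\le r_s/5,\qquad 12\Lambda a_s\le r_s^2,$$

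and also $a_s\le\theta_{s-1}a_{s-1}$ if $s>0$. Put $a_k=\theta_{s,k}a_s$ as long as $\theta_{s,k}\ge1/2$. The first index $s'$ with $\theta_{s,s'}<1/2$ starts the next stage.

Within the stage we obtain by induction

$$r_k^2=\theta_{s,k}^2r_s^2+\sum_{l=s}^{k-1}\theta_{l+1,k}^2b_l^2\lambda_l^2\ge\frac{B_k}6,\qquad a_k\le\frac{r_k}2,\qquad 1-\theta_k\le\frac{6a_s\lambda_k}{B_k}\le\frac12 .$$

So all the requirements on $a_k$ and $\theta_k$ are met. Also $\theta_{s,k}\ge1-6a_sW_n\ge3/4$ for $k\le n$. Hence $n$ belongs to the stage, and $f_n\ge c_s+3a_s/4$.

If the stage ends, then $c^*\le f_{s'}<c_s+a_s/2$, and therefore $\Delta_n\ge i\varepsilon_n/4$. This proves the assertion when all stages end. If some stage never ends, then $c^*=c_s$ and $\Delta_k\ge a_s/2$ for all $k$, whereas $\varepsilon_k\to0$. ∎

For example, the rate $\sqrt{\ln n\,(\ln\ln n)^\gamma/n}$ is attainable by bounded prescribed steps exactly when $\gamma>1$. The inequalities $f-f(x^*)-\rho\le0$ then show that no such sequence has $N(\rho)=O(\rho^{-2}\ln(2/\rho))$. The feedback in Theorem 1b) therefore gives a strict improvement.

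## 3. Minimization with adaptive step lengths

For a given rule, let $M_n$ be the supremum of $\Delta_n$ over all convex 1-Lipschitz functions with a minimizer within distance 1 of $x^0$, and over all choices of subgradients. Clearly $M_n\le1$.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ with the following properties.*

a) *For every rule, $M_n\ge C_1\sqrt{\dfrac{\ln\ln n}{n\,\ln\ln\ln n}}$ for infinitely many $n$.*

b) *For some rule, $M_n\le C_2\sqrt{\dfrac{\ln\ln n}{n}}$ for all $n\ge3$.*

**Proof.** a) Take $x^0=0$. For an integer $p\ge1$ put

$$K=256p,\qquad J=64(3K)^{130p},\qquad n_p=16K\,4^J.$$

We show that $nM_n^2>p$ for some $n\le n_p$. This suffices, since such an $n$ exceeds $p$, and $\ln\ln n_p=O(p\ln(2p))$. Suppose instead that $nM_n^2\le p$ for all $n\le n_p$.

We use the maximum of coordinates, the classical hard function of ⁽²,⁴⁾, and reveal it block by block. Take disjoint blocks $I_j$ of $T_j=4^j$ orthonormal coordinates. Put $s_1=0$ and $F_1=0$. Phase $j$ begins at index $s_j$ by appending to $g$ the functions $F_j+x_k$, $k\in I_j$. During the phase put

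$$w_n=T_j\,(F_j-g(x^n))^2+1/J .$$

The phase ends at the first $n\ge s_j$ for which

$$\sum_{k\in I_j}(x^{n+1}_k)^2\ge Kw_n. \tag{10}$$

We then put $W_j=w_n$, $F_{j+1}=g(x^n)$ and $s_{j+1}=n+1$.

Each step lowers one coordinate. Hence $g(x^n)$ is nonincreasing and $\|x^n\|$ is increasing. New blocks preserve the earlier answers, and $g(x^{s_j})=F_j$, so that $w_{s_j}=1/J$.

We claim that if $\sum_{i<j}W_i<1/8$, which implies $j\le J$, then phase $j$ ends before index $65pT_j$, with $W_j\le1/64$. We argue by induction on $j$.

If (10) fails at $n$, fewer than half the coordinates of $x^{n+1}$ in $I_j$ have square at least $2Kw_n/T_j$. One of the others remains untouched up to index $n+T_j/2$. Hence $w_m\le3Kw_n$ for all $m\le n+T_j/2$ in the phase. Applying this at most $130p$ times, we obtain

$$w_m\le1/64\qquad\text{for all }m\le s_j+65pT_j\text{ in the phase}. \tag{11}$$

Put $\varepsilon=2^{-j}/8$ and $F=F_j-2\varepsilon$. Let $z$ have coordinates $F-F_i$ on $I_i$ for $i\le j$, and zero elsewhere. Then $g(z)=F$. Put $q_i=2^i(F_i-F_{i+1})$ for $i<j$, so that $q_i^2\le W_i$, and put $q_j=1/4$. The convolution inequality gives

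$$\|z\|^2=\sum_{i\le j}\Big(\sum_{l=i}^j2^{i-l}q_l\Big)^2\le4\sum_{l\le j}q_l^2\le4\Big(\frac18+\frac1{16}\Big)<1 .$$

So $\max\{g,F\}$ is an admissible function. If the phase reached index $n=65pT_j$, then (11) would give $\Delta_n\ge\varepsilon$ for this function, and $nM_n^2\ge65p/64$. This proves the claim.

Stop adding blocks at the first $j$ with $\sum_{i\le j}W_i\ge1/8$, and keep the corresponding $\varepsilon,F,z$. Put $t=s_{j+1}$ and $d=\|x^t\|$. By (10), $d^2\ge K/8\ge32$. Let

$$\kappa=\varepsilon/(2d),\qquad C(x)=F+\kappa\|x-z\|.$$

For $m<t$ we have $g(x^m)\ge F+\varepsilon\ge C(x^m)$. When the run on $g$ is continued, $\|x^m-z\|\ge d-1\ge d/2$ for all $m\ge t$, and so $C(x^m)\ge F+\varepsilon/4$.

If $g(x^s)<C(x^s)$ for some $s$, apply the lemma with $w=1$ and $c=F$. Otherwise put $\tilde g=g$. In either case $\max\{\tilde g,F\}$ is admissible, and for this function $\Delta_n\ge\varepsilon/\sqrt{32}$ whenever $n\le2d^2/\varepsilon^2$. The choice $n=K/(4\varepsilon^2)=16K4^j\le n_p$ gives $nM_n^2\ge K/128=2p$, a contradiction.

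b) The rule tests for a required decrease of $f$, an idea familiar from subgradient level methods ⁽¹²⁾. It works in epochs $j=1,2,\dots$. In epoch $j$ put $T=4^j$ and begin with $\lambda=1/(j\sqrt T)$.

A *trial* starts at the current point $y$ and makes steps of length $\lambda$. It ends in success as soon as $f\le f(y)-\lambda$. If this has not happened after $T$ steps, it ends in failure, and the epoch ends. After a success, $\lambda$ is doubled if at least $10T$ steps of the current length have been made in this epoch.

Put $D=\|x-x^*\|$. Suppose that a successful trial is followed by another success. Then $f(x^*)\le f(y)-2\lambda$, while every step of the first trial starts at a point where $f>f(y)-\lambda$. By (2) and (8), each of these steps reduces $D^2$ by at least $\lambda^2$. Any other step increases $D^2$ by at most $\lambda^2$.

Thus only the last two trials of an epoch can increase $D^2$. They add at most $2T\lambda^2$, where $\lambda$ is the final length. If a doubling has occurred, at least $9T$ steps of length $\lambda/2$ have already subtracted $9T\lambda^2/4$. Hence epoch $j$ increases $D^2$ by at most $2/j^2$, and $D^2<5$ at the start of every epoch.

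The same count shows that every length obtained by doubling satisfies $9T\lambda^2/4\le5$. So $T\lambda^2<3$ always. Epoch $j$ therefore uses $O(\ln(2j))$ lengths, each for at most $11T$ steps. At the start $y$ of its failed trial, $D^2<8$.

Put $G=f(y)-f(x^*)$. If $G>2\lambda$, the point $y'=y+(2\lambda/G)(x^*-y)$ has $f(y')\le f(y)-2\lambda$. Each step of the failed trial then reduces $\|x-y'\|^2$ by at least $\lambda^2$, so

$$T\lambda^2\le\|y-y'\|^2\le36\lambda^2/G^2 .$$

Thus $G\le6/\sqrt T$. The same bound holds when $G\le2\lambda$.

For $n$ in epoch $j+1$ we conclude that $\Delta_n\le6\cdot2^{-j}$ and $4^j\le n=O(4^j\ln(2j))$. The first epoch has bounded length, and the assertion follows. ∎

The two bounds of Theorem 3 differ by a factor of order $\sqrt{\ln\ln\ln n}$, and we have not determined which, if either, is exact. All the lower bounds use spaces of unbounded dimension and concern the iterates themselves. Averages of iterates, randomized rules and spaces of fixed dimension remain to be investigated.

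## REFERENCES

1. B. T. Polyak, One general method for solving extremal problems, DAN SSSR, 174 (1967).
2. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
3. Y. Drori, M. Teboulle, An optimal variant of Kelley's cutting-plane method, Math. Program., 160 (2016).
4. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, §3.2.
5. Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program., 120 (2009).
6. N. J. A. Harvey, C. Liaw, S. Randhawa, Tight analyses for subgradient descent I: Lower bounds, Open J. Math. Optim., 5 (2024).
7. P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal, SIAM J. Optim., 31 (2021).
8. M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
9. G. Kornowski, O. Shamir, Gradient descent's last iterate is often (slightly) suboptimal, preprint.
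10. F. Orabona, D. Pál, Scale-free online learning, Theoret. Comput. Sci., 716 (2018).
11. G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, Cambridge, 1934, Theorem 326.
12. J.-L. Goffin, K. C. Kiwiel, Convergence of a simple subgradient level method, Math. Program., 85 (1999).
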